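\documentclass[aps,onecolumn,pra,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\proj}[1]{\vert #1\rangle\langle #1\vert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\He}{\mathsf{He}}
\newcommand{\Sp}{\mathsf{E}}
\newcommand{\Dc}{\Delta_{\mathrm{c}}}
\newcommand{\Dq}{\Delta_{\mathrm{q}}}

\allowdisplaybreaks

\begin{document}

\title{Level Density and Coherence in Catalytic Relative Majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rethinasamy and Wilde showed that the relative entropy governs the conversion of one pair of probability distributions into another when a correlated catalyst is available. The second element of their catalyst is uniform, and they asked whether it can be arbitrary. We take this element to be the Gibbs state on any finite set of levels of a prescribed energy spectrum, and we consider exact conversions between pairs with full support on finite alphabets. We prove that a strict decrease in relative entropy is always sufficient if and only if the number of levels in a unit energy window is unbounded. This criterion is the same for classical and quantum catalysts. In particular, two harmonic oscillators suffice and one does not. For one oscillator with level spacing $\omega\leq1$ in thermal units, we determine up to absolute constants the decrease in relative entropy that is needed in the worst case. It is of order $\omega^2$ if the two states of the catalyst commute, and of order $e^{-2\pi^2/\omega}$ if they need not commute and arbitrary quantum channels are allowed. Thus, coherence in the catalyst gives an exponential advantage in a task whose inputs and outputs are classical.
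\end{abstract}

\maketitle

\section{Introduction}

When is one pair of probability distributions easier to tell apart than another? Relative majorization answers that $(p,q)$ is at least as distinguishable as $(p',q')$ if a single channel sends $p$ to $p'$ and $q$ to $q'$ \cite{Blackwell}. This order cannot be decided by comparing one number for each pair.

A catalyst changes the situation. It is a further pair $(r,s)$, and one asks for a channel that sends $q\otimes s$ to $q'\otimes s$ and sends $p\otimes r$ to a joint distribution with marginals $p'$ and $r$. Building on \cite{Brandao,Muller}, Rethinasamy and Wilde \cite{RW} proved, under conditions on supports, rationality, and likelihood ratios, that such a conversion exists exactly when the \emph{gap}
\begin{equation}
\delta:=D(p\Vert q)-D(p'\Vert q'),\qquad D(p\Vert q):=\sum_xp(x)\ln\frac{p(x)}{q(x)},
\end{equation}
is positive. In their theorem, $s$ is the uniform distribution on a sufficiently large set. They close by asking about quantum states and catalysts, and about replacing the uniform distribution by an arbitrary one.

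The freedom to choose $s$ does not alter the role of the gap, so we study the version of the latter question in which $s$ is prescribed. This is the natural version in thermodynamics, where $s$ is the Gibbs state of the device that serves as the catalyst. A uniform $s$ stands for an energy level of arbitrarily large degeneracy. A given device has a given spectrum, and we can choose only which of its levels to use and in which state $r$ to prepare it.

We now summarize the results, all of which concern distributions with full support and finite-dimensional catalysts. First, a positive gap is sufficient for every conversion if and only if the spectrum has unboundedly many levels in energy windows of unit length. For any other spectrum, some conversion with a positive gap is impossible, however many levels are used and even if $r$ is a quantum state that does not commute with $s$.

Second, we measure this failure for the harmonic oscillator, whose levels are $0,\omega,2\omega,\ldots$. For $\omega\leq1$, the gap that guarantees a conversion is
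\begin{equation}
\Theta(\omega^2)\ \text{ if $r$ must commute with $s$},\qquad
\Theta\big(e^{-2\pi^2/\omega}\big)\ \text{ if $r$ is arbitrary}.
\end{equation}
At $\omega=1$, for instance, commuting catalysts fail for some conversion whose gap exceeds $0.04$, while quantum catalysts succeed whenever the gap exceeds $7\times10^{-8}$.

\section{Main result}

This section fixes the setting and states two theorems and a corollary. Appendices~\ref{app:notation} and \ref{app:lemmas} contain the tools, and Appendices~\ref{app:thm1}--\ref{app:cor} contain the proofs.

A \emph{conversion} $(p,q)\to(p',q')$ consists of distributions $p,q$ with full support on a finite alphabet and distributions $p',q'$ with full support on a possibly different finite alphabet. We identify distributions with diagonal density operators. A \emph{spectrum} is a sequence $\Sp=(E_n)_{n\geq0}$ of real numbers, with repetitions allowed. For a finite nonempty set $A$ of indices, let
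\begin{equation}
H_A:=\sum_{n\in A}E_n\proj{n},\qquad s_A:=e^{-H_A}/\Tr e^{-H_A}.
\end{equation}

\begin{definition}
\label{def:cat}
An $\Sp$-catalyst is a pair $(r,s)$, where $s=s_A$ for some finite $A$ and $r$ is a density operator on $\mathbb{C}^A$. It is commuting if $rs=sr$. It achieves a conversion if there is a quantum channel $\Lambda$ such that
\begin{enumerate}
\item[(a)] $t':=\Lambda(p\otimes r)$ has marginals $p'$ and $r$,
\item[(b)] $\Lambda(q\otimes s)=q'\otimes s$.
\end{enumerate}
The residual correlation is the quantum relative entropy $D(t'\Vert p'\otimes r)$.
\end{definition}

For a commuting catalyst, we can dephase the input and output of $\Lambda$, so that everything is classical. The setting of \cite{RW} is that of commuting catalysts with $E_n=0$ for all $n$.

The \emph{threshold} $\Dq(\Sp)$ is the supremum of the gaps of all conversions that no $\Sp$-catalyst achieves. We define $\Dc(\Sp)$ in the same way using commuting catalysts. A conversion with a negative gap is never achieved, and so $0\leq\Dq\leq\Dc$.

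Let $N(\ell)$ be the supremum, over closed intervals of length $\ell$, of the number of indices $n$ with $E_n$ in the interval. Since $N$ is monotone and subadditive, the \emph{level density}
\begin{equation}
\kappa:=\lim_{\ell\to\infty}N(\ell)/\ell\in[0,\infty]
\end{equation}
exists. It is infinite if and only if $N(1)$ is infinite.

\begin{theorem}[Spectra for Which Relative Entropy Suffices]
\label{thm:1}
For every spectrum $\Sp$, the following are equivalent:
\begin{enumerate}
\item $\kappa=\infty$.
\item For all $\gamma>0$, every conversion with a positive gap is achieved by a commuting $\Sp$-catalyst with residual correlation less than $\gamma$.
\item Every conversion with a positive gap is achieved by some $\Sp$-catalyst.
\end{enumerate}
Furthermore, if $\kappa<\infty$, then
\begin{equation}
\label{eq:general-classical}
\Dc(\Sp)\geq\ln\!\left(2\kappa\sinh\frac{1}{2\kappa}\right),
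\end{equation}
where the right-hand side is infinite for $\kappa=0$.
\end{theorem}

Coherence therefore does not affect whether the threshold vanishes. The next theorem shows how much it affects the size of the threshold.

\begin{theorem}[Thresholds of the Harmonic Oscillator]
\label{thm:2}
Let $E_n=n\omega$ with $0<\omega\leq1$. Then
\begin{align}
\ln\frac{\sinh(\omega/2)}{\omega/2}&\leq\Dc(\Sp)\leq\frac{\omega^2}{8},\label{eq:osc-c}\\
10^{-7}\,e^{-2\pi^2/\omega}&\leq\Dq(\Sp)\leq26\,e^{-2\pi^2/\omega}.\label{eq:osc-q}
\end{align}
In both cases, a conversion whose gap exceeds the upper bound can be achieved with arbitrarily small residual correlation.
\end{theorem}

\begin{corollary}
\label{cor:1}
\begin{enumerate}
\item The joint spectrum of $k\geq1$ non-interacting harmonic oscillators, with any positive frequencies, satisfies the conditions of Theorem~\ref{thm:1} if and only if $k\geq2$.
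\item For $E_n=n\omega$ with $0<\omega\leq1$, there is a conversion that is achieved by an $\Sp$-catalyst but by no commuting $\Sp$-catalyst.
\end{enumerate}
\end{corollary}

\section{Discussions and Implications}

It helps to view the catalyst as a store for the log-likelihood ratio. When an input letter is replaced by an output letter, the difference $v$ between their log-likelihood ratios has to be deposited in the store. Raising an oscillator by $m$ levels deposits $m\omega$. A classical oscillator can round $v$ to such a value, at a cost of order $\omega^2$. A carefully chosen $r$ moves the likelihood ratios of the levels off the lattice, but it cannot make them more numerous. This counting constraint is the source of \eqref{eq:general-classical}.

A quantum oscillator also has a phase, which ranges over a circle of length $T=2\pi/\omega$. Multiplying the wave function by $e^{ivt}$ would deposit exactly $v$, but this function is not single valued on the circle. We correct it by a Blaschke product, which concentrates the mismatch near $t=T/2$ and respects the constraint imposed by $s$. Its effect at $t=0$ is of order $e^{-\pi T}=e^{-2\pi^2/\omega}$. The lower bound in \eqref{eq:osc-q} says that, in the worst case, no other state and channel improve on this by more than a constant factor. Table~\ref{table:results} collects the results.

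\begin{table}[h]
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
Spectrum & $\kappa$ & $\Dc$ & $\Dq$\\
\hline\hline
Fully degenerate (the setting of \cite{Muller,RW}) & $\infty$ & $0$ & $0$\\
\hline
Two or more oscillators & $\infty$ & $0$ & $0$\\
\hline
One oscillator, $\omega\leq1$ & $1/\omega$ & $\Theta(\omega^2)$ & $\Theta(e^{-2\pi^2/\omega})$\\
\hline
Any spectrum of finite density & $<\infty$ & $\geq\ln(2\kappa\sinh\frac1{2\kappa})$ & $>0$\\
\hline
\end{tabular}
\caption{The worst-case gap needed for an exact conversion between pairs with full support, when the spectrum of the catalyst is prescribed.}
\label{table:results}
\end{center}
\end{table}

The thresholds are worst-case quantities, and our lower bounds use a large input alphabet and a binary output. Particular conversions can be much cheaper. On the other hand, the lower bounds do not come from insisting on exactness. They place no restriction on the residual correlation, and they exclude an open set of targets $p'$. Hence they persist when $p'$ only has to be approximated arbitrarily well, as in \cite[Theorem~2]{RW}.

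In thermodynamic language, our channels are general Gibbs-preserving maps, and this matters for the quantum advantage. If $\Lambda$ is covariant under the time evolution of the catalyst, then $r$ can be replaced by its time average, and the commuting lower bound applies.

\section{Related work}

The closest results are those of M\"uller \cite{Muller} and of Rethinasamy and Wilde \cite{RW}, which use a degenerate catalyst. Shiraishi and Sagawa \cite{SS} extended the approximate statement to quantum pairs, with a second element $s$ that is tailored to the conversion. Lower bounds on the dimension of a correlated catalyst and on the resource that it holds appear in \cite{BNW} and \cite{RT}, respectively. Those bounds diverge as the gap or the residual correlation vanishes. The obstruction found here occurs at a fixed positive gap and holds in every dimension.

Other works restrict the state of the catalyst. Lipka-Bartosik and Skrzypczyk \cite{LS} consider many copies of a given state, returned approximately. Oikonomou, Bagci, and Cavalcante \cite{OBC} consider Gaussian and stabilizer catalysts whose parts become correlated with each other. We leave $r$ unrestricted and return it exactly.

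The use of a ladder as a store comes from the weight model of thermodynamics \cite{SSP,AMOP}. Ladders with a ground state are studied in \cite{LMH}, and {\AA}berg \cite{Aberg} used a coherent ladder to create coherence in other systems. Gibbs-preserving maps are known to outperform thermal operations when the target is coherent \cite{FOR}, whereas our targets are classical. Coherence also makes the effects of discreteness exponentially small in a different problem, that of finite clocks \cite{WSO}.

Several of our tools are adapted from elsewhere. Lemma~\ref{lem:strip} follows the complex interpolation approach to recoverability \cite{Wilde,JRSWW}. Lemma~\ref{lem:density} is in the spirit of high-resolution quantization \cite{GP}. The functions in Lemma~\ref{lem:blaschke} are the classical Blaschke factors of an annulus \cite{Sarason}, and the binomial estimate in Lemma~\ref{lem:construct} is a standard device from ergodic theory \cite{FW}.

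\section{Conclusion}

For pairs with full support, the uniform distribution in the theorem of Rethinasamy and Wilde can be replaced by the Gibbs states of a prescribed spectrum exactly when the level density is infinite. A single oscillator falls short in the worst case. For small spacing, the shortfall is quadratic for commuting catalysts and exponentially small for quantum ones.

Several questions remain. We have not found the sharp constants in Theorem~\ref{thm:2}, and we have made no effort to optimize the factor $10^{-7}$. For a general spectrum of finite density, we show only that $\Dq>0$, and it is natural to ask whether $\Dq\geq e^{-O(\kappa)}$ for large $\kappa$. Our lower bounds are uniform over finite sets of levels, but we do not treat states that occupy infinitely many levels. Finally, it would be interesting to know the thresholds when the alphabet size is fixed.

\appendix

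\section{Notations and Definitions}
\label{app:notation}

\subsection{Kraus Operators}

For an input letter $x$ and an output letter $y$, set
\begin{equation}
w_{xy}:=\ln\frac{p(x)}{q(x)}-\ln\frac{p'(y)}{q'(y)}.
\end{equation}
Suppose that $(r,s_A)$ achieves the conversion. Write $H=H_A$ and $\sigma_t(X):=e^{itH}Xe^{-itH}$. Dephasing the output letter preserves (a) and (b), so we may assume that
\begin{equation}
\Lambda(\proj{x}\otimes\rho)=\sum_{y,k}\proj{y}\otimes K_{xyk}\,\rho\,K_{xyk}^\dagger .
\end{equation}
Define
\begin{equation}
L_{xyk}:=\sqrt{p(x)}\,K_{xyk},\qquad R_{xyk}:=e^{-w_{xy}/2}e^{H/2}L_{xyk}e^{-H/2}.
\end{equation}
We usually omit the indices. Trace preservation and condition (b) become
\begin{equation}
\label{eq:LR}
\sum_{y,k}L^\dagger L=p(x)I,\qquad\sum_{x,k}RR^\dagger=p'(y)I,
\end{equation}
and condition (a) gives
\begin{equation}
\label{eq:stationary}
\sum_{x,y,k}LrL^\dagger=r,\qquad\sum_{x,y,k}w_{xy}\Tr[LrL^\dagger]=\delta.
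\end{equation}
For families indexed by $(x,y,k)$, we use the inner product $\langle X,Y\rangle:=\sum_{x,y,k}\Tr[X^\dagger Y]$ and its norm $\Vert\cdot\Vert$. By \eqref{eq:LR}, every single operator $Y$ satisfies
\begin{equation}
\label{eq:isometry}
\Vert\sigma_t(L)Y\Vert=\Vert Y\sigma_t(R)\Vert=\Vert Y\Vert_2,
\end{equation}
where $\Vert\cdot\Vert_2$ is the Hilbert--Schmidt norm. Finally, let
\begin{equation}
W(t):=\sigma_t(L)\,r^{1/2}-r^{1/2}\sigma_t(R).
\end{equation}

\subsection{Path Weights}

Let $\tilde H$ be a Hermitian operator that commutes with $H$ and satisfies $\Vert\tilde H-H\Vert_\infty\leq1/2$. Let $\{\ket n\}$ be an orthonormal eigenbasis of $\tilde H$ with eigenvalues $\tilde E_n$, and let $\bar r$ be a probability distribution on this basis. The \emph{standard choice} is $\tilde H=H$ and $\bar r(n)=\bra nr\ket n$. With $\tilde R:=e^{-w/2}e^{\tilde H/2}Le^{-\tilde H/2}$, define
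\begin{equation}
P(x,n,y,n'):=\bar r(n)\sum_k|\bra{n'}L\ket n|^2,\qquad
Q(x,n,y,n'):=\bar r(n')\sum_k|\bra{n'}\tilde R\ket n|^2 .
\end{equation}
It follows from \eqref{eq:LR} that
\begin{equation}
\label{eq:marginals}
\sum_{y,n'}P=p(x)\bar r(n),\qquad\sum_{x,n}Q\leq3\,p'(y)\bar r(n').
\end{equation}
For the standard choice, the second sum equals $p'(y)\bar r(n')$, so that $Q$ is also a probability distribution. Wherever $P>0$, we have $Q=e^{-\xi}P$, where
\begin{equation}
\xi:=w_{xy}+z(n)-z(n')\in(-\infty,\infty],\qquad z(n):=\tilde E_n+\ln\bar r(n).
\end{equation}
Let $\He:=\sum(\sqrt P-\sqrt Q)^2$. For $0<b\leq1$, we have $1-e^{-b/2}\geq b/3$. Consequently,
\begin{equation}
\label{eq:cheb}
P\leq\frac{9}{b^2}(\sqrt P-\sqrt Q)^2\ \text{ wherever }|\xi|>b,\qquad\text{and}\qquad P(|\xi|>b)\leq\frac{9\,\He}{b^2}.
\end{equation}

\subsection{Test Conversions}

For an integer $M\geq2$, a \emph{test conversion} of order $M$ has the input pair
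\begin{equation}
p(x)=M^{-2},\qquad q(x)\propto e^{-x/M},\qquad x\in\{1,\ldots,M^2\},
\end{equation}
and an output pair on $\{1,2\}$ with $p'(2)<1/M$. Here $D(p\Vert q)\geq M/2-2\ln M-1$, while $D(p'\Vert q')$ takes every value in $[0,\infty)$ as $q'$ varies. So any fixed number is the gap of a test conversion of every sufficiently large order. To show that a threshold is at least $\Delta_0$, it is thus enough to prove the following: if $\delta_*>0$ and test conversions with gaps at most $\delta_*$ are achieved along a sequence $M\to\infty$, then $\delta_*\geq\Delta_0$.

\subsection{Standard Facts}

We use the following known results, in which $\rho$ and $\rho'$ are density operators.
\begin{enumerate}
\item[(F1)] (Poisson formula.) If $g$ is bounded and continuous on the strip $0\leq\operatorname{Re}\zeta\leq1/2$ and harmonic in its interior, then for $0<a<1/2$,
\begin{equation}
g(a)=\int_{\mathbb R}\left[\frac{g(it)\sin2\pi a}{\cosh2\pi t-\cos2\pi a}+\frac{g(\frac12+it)\sin2\pi a}{\cosh2\pi t+\cos2\pi a}\right]dt.
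\end{equation}
\item[(F2)] For every $X$, the function $\rho\mapsto\Tr[\rho^{1/2}X^\dagger\rho^{1/2}X]$ is concave \cite{Lieb}.
\item[(F3)] $\Vert\rho^{1/2}-\rho'^{1/2}\Vert_2^2\leq\Vert\rho-\rho'\Vert_1$ \cite{PS}.
\item[(F4)] If $V$ takes values in an interval of length $\omega$, then $\ln\Ex e^V\leq\Ex V+\omega^2/8$ \cite{Hoeffding}.
\item[(F5)] The conditional entropy of a system $Y$ given a system $C$ is uniformly continuous in trace norm, with a modulus of continuity that depends only on the dimension of $Y$ \cite{AF}.
\end{enumerate}

\section{Technical Lemmas}
\label{app:lemmas}

The first three lemmas serve the lower bounds, and the last three serve the constructions.

\begin{lemma}[Approximate intertwining]
\label{lem:strip}
If a catalyst achieves a conversion with gap $\delta$, then
\begin{equation}
\int_{\mathbb R}\frac{\Vert W(t)\Vert^2}{\cosh^2\pi t}\,dt\leq\frac{4\delta}{\pi}.
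\end{equation}
\end{lemma}

\begin{proof}
Take all powers of $r$ on its support, and set
\begin{equation}
h(\zeta):=\sum_{x,y,k}e^{-\zeta w}\Tr\!\left[r^{1-\zeta}L^\dagger r^{\zeta}e^{\zeta H}Le^{-\zeta H}\right].
\end{equation}
This is a finite linear combination of functions $e^{c\zeta}$ with real $c$, so it is bounded on the strip $0\leq\operatorname{Re}\zeta\leq1/2$. By \eqref{eq:stationary}, the range of each $Lr^{1/2}$ lies in the support of $r$. Thus $h(0)=1$, and \eqref{eq:LR} and \eqref{eq:stationary} give
\begin{equation}
h'(0)=-\delta-\Tr[r\ln r]+\Tr[r\ln r]+\Tr[rH]-\Tr[rH]=-\delta.
\end{equation}
Let $V_t$ be the unitary that equals $r^{it}$ on the support of $r$ and the identity on its kernel. By \eqref{eq:isometry}, the three families
\begin{equation}
\Omega:=Lr^{1/2},\qquad X_t:=e^{-itw}V_t\sigma_t(L)r^{1/2}V_t^\dagger,\qquad Y_t:=e^{-itw}V_tr^{1/2}\sigma_t(R)V_t^\dagger
\end{equation}
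are unit vectors. We have $h(it)=\langle\Omega,X_t\rangle$ and $h(\frac12+it)=\langle\Omega,Y_t\rangle$. So the harmonic function $g:=1-\operatorname{Re}h$ has the nonnegative boundary values $g(it)=\frac12\Vert X_t-\Omega\Vert^2$ and $g(\frac12+it)=\frac12\Vert Y_t-\Omega\Vert^2$. Divide (F1) by $a$ and let $a\to0$. Fatou's lemma gives
\begin{equation}
\delta\geq\pi\int_{\mathbb R}\left[\frac{g(it)}{\sinh^2\pi t}+\frac{g(\frac12+it)}{\cosh^2\pi t}\right]dt.
\end{equation}
The claim follows because $\sinh^2\leq\cosh^2$ and $\Vert W(t)\Vert^2=\Vert X_t-Y_t\Vert^2\leq4g(it)+4g(\frac12+it)$.
\end{proof}

For a test conversion of order $M$, call a level $n$ \emph{regular} if $\bar r(n)>0$ and every level $m$ with $|z(m)-z(n)|\leq2M$ satisfies $\bar r(m)\leq e^{\sqrt M}\bar r(n)$.

\begin{lemma}[Counting of levels]
\label{lem:density}
Let $\kappa<\infty$, and consider path weights for test conversions with $M\to\infty$. The following hold uniformly in the catalyst, the channel, and the choice of $\tilde H$ and $\bar r$.
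\begin{enumerate}
\item The irregular levels have total $\bar r$-weight $o(1)$.
\item For fixed $c\geq0$, any interval of length $M+c$ contains $z(n)$ for at most $(\kappa+o(1))M$ regular levels $n$.
\item For a fixed bounded interval $J$, we have $P(\xi\in J)\leq\kappa|J|+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
An interval of length $\ell$ contains at most $N(\ell+1)$ of the energies $\tilde E_n=z(n)-\ln\bar r(n)$.

Fix a level $m$ and an integer $j\geq0$. The levels $n$ with $|z(n)-z(m)|\leq2M$ and $e^{-j-1}\leq e^{\sqrt M}\bar r(n)/\bar r(m)<e^{-j}$ have energies in an interval of length $4M+1$. Their total weight is therefore at most $N(4M+2)e^{-\sqrt M-j}\bar r(m)$. Every irregular level of positive weight arises from some $m$ and $j$. Summing gives the bound $2N(4M+2)e^{-\sqrt M}=o(1)$, which is statement 1.

If $M\geq c$, the regular levels in statement 2 have weights within a factor $e^{\sqrt M}$ of each other. So there are at most $N(M+c+\sqrt M+1)$ of them.

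For statement 3, set
\begin{equation}
\label{eq:u}
u:=w_{x1}+z(n).
\end{equation}
By \eqref{eq:marginals}, conditionally on $n$, the variable $u$ is uniform under $P$ on an arithmetic progression with $M^2$ terms and step $1/M$. Hence
\begin{equation}
\label{eq:uniform}
P(u\in J'\mid n)\leq|J'|/M+1/M^2\quad\text{for every interval }J'.
\end{equation}
If $\xi\in J$, $y=1$, and $n'$ is regular, then $u\in z(m)+J$ for some regular $m$. By statement 2, at most $(\kappa+o(1))M$ of these intervals meet the progression, so this event has probability at most $\kappa|J|+o(1)$. The remaining part of the event $\xi\in J$ has probability at most $e^{\sup J}Q(y=2\text{ or $n'$ is irregular})$. This is $o(1)$ by \eqref{eq:marginals} and statement 1.
\end{proof}

\begin{lemma}[Removal of coherence for an oscillator]
\label{lem:dephase}
Let $E_n=n\omega$, and suppose that a catalyst achieves a conversion with gap at most $\hat\delta\,e^{-2\pi^2/\omega}$. For the standard path weights, $\He\leq\omega\hat\delta$. Furthermore, there are nonnegative functions $\alpha$ and $\beta$ such that
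\begin{equation}
\label{eq:pointwise}
(\sqrt P-\sqrt Q)^2\leq\alpha(x,y,n')+\beta(x,y,n),\qquad\sum_{x,y,n'}\alpha\leq\omega^2\hat\delta,\qquad\sum_{x,y,n}\beta\leq\omega^2\hat\delta.
\end{equation}
\end{lemma}

\begin{proof}
Let $T:=2\pi/\omega$, so that the gap $\delta$ satisfies $e^{\pi T}\delta\leq\hat\delta$. Let $L_m$ be the part of $L$ that raises the level by $m$, and let $\lambda:=e^{(m\omega-w)/2}$. Then $W(t)=\sum_me^{im\omega t}W_m$ with $W_m=L_mr^{1/2}-\lambda r^{1/2}L_m$, and
\begin{equation}
L_mr-\lambda^2rL_m=W_mr^{1/2}+\lambda r^{1/2}W_m.
\end{equation}
Take the $(n',n)$ entry with $n'=n+m$. The left-hand side gives $\bra{n'}L\ket n\,(\bar r(n)-\lambda^2\bar r(n'))$. By the Cauchy--Schwarz inequality, the right-hand side has modulus at most $\sqrt{\bar r(n)}\,\Vert\bra{n'}W_m\Vert_2+\lambda\sqrt{\bar r(n')}\,\Vert W_m\ket n\Vert_2$. Divide by $\sqrt{\bar r(n)}+\lambda\sqrt{\bar r(n')}$, square, and sum over $k$, to obtain
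\begin{equation}
\label{eq:rowcol}
(\sqrt P-\sqrt Q)^2\leq\sum_k\Vert\bra{n'}W_m\Vert_2^2+\sum_k\Vert W_m\ket n\Vert_2^2.
\end{equation}
This is trivially true if the divisor vanishes. Parseval's identity and Lemma~\ref{lem:strip} now give
\begin{equation}
\He\leq\frac2T\int_{-T/2}^{T/2}\Vert W(t)\Vert^2dt\leq\frac2T\,e^{\pi T}\,\frac{4\delta}\pi\leq\omega\hat\delta.
\end{equation}
Next, apply the Cauchy--Schwarz inequality to $W_m=\frac1T\int_{-T/2}^{T/2}e^{-im\omega t}W(t)\,dt$, using $\int_{-T/2}^{T/2}\cosh^2\pi t\,dt\leq e^{\pi T}/\pi$. For every $m$, the first sum in \eqref{eq:rowcol} is at most
\begin{equation}
\alpha(x,y,n'):=\frac{e^{\pi T}}{\pi T^2}\int_{\mathbb R}\sum_k\frac{\Vert\bra{n'}W(t)\Vert_2^2}{\cosh^2\pi t}\,dt.
\end{equation}
Lemma~\ref{lem:strip} gives $\sum\alpha\leq\omega^2\hat\delta/\pi^4$. The function $\beta$ is defined in the same way from the columns.
\end{proof}

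For the remaining lemmas, fix $\omega>0$ and $T=2\pi/\omega$. Identify $\ket n$, for $n\in\mathbb Z$, with the function $T^{-1/2}e^{in\omega t}$ in $L^2(\mathbb R/T\mathbb Z)$. Let $\Pi_d$ and $\Pi_+$ project onto the levels $0\leq n<d$ and $n\geq0$, respectively, and let $s_d(n)\propto e^{-n\omega}$ be the Gibbs state on $0\leq n<d$.

\begin{lemma}[Fractional shifts]
\label{lem:blaschke}
For every real $v$, there is a unitary $U_v$, given by multiplication by a smooth $T$-periodic function $e^{i\theta_v(t)}$, such that $K_v:=\Pi_dU_v\Pi_d$ satisfies
\begin{equation}
\label{eq:gibbs-scale}
K_vs_dK_v^\dagger\leq e^vs_d\quad\text{for all }d.
\end{equation}
If $v\in\omega\mathbb Z$, then $\theta_v(t)=vt$. If $\omega\leq1$, then $\theta_v'(0)\geq v-26\,e^{-2\pi^2/\omega}$ for all $v$.
\end{lemma}

\begin{proof}
We construct an $iT$-periodic function $F$, holomorphic near the strip $0\leq\operatorname{Re}\zeta\leq1/2$, with $|F(it)|=1$ and $|F(\frac12+it)|=e^{v/2}$. We then set $e^{i\theta_v(t)}:=F(it)$. To see that this gives \eqref{eq:gibbs-scale}, use the Laurent expansion $F(\zeta)=\sum_mc_me^{m\omega\zeta}$. The $(n+m,n)$ entry of $s_d^{-1/2}K_vs_d^{1/2}$ is $c_me^{m\omega/2}$. So this matrix is a compression of multiplication by $F(\frac12+it)$, and its norm is at most $e^{v/2}$.

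For $v\in\omega\mathbb Z$, take $F(\zeta)=e^{v\zeta}$. Otherwise, define $a\in(0,\frac12)$ by $2a=\lceil v/\omega\rceil-v/\omega$, put $t_j:=(j+\frac12)T$, and let
\begin{equation}
B(\zeta):=\frac{\sin\pi(\zeta-a)}{\sin\pi(\zeta+a)},\qquad F(\zeta):=e^{v\zeta}\prod_{j\geq0}B(\zeta-it_j)B(\zeta+it_j).
\end{equation}
The function $B$ is holomorphic for $-a<\operatorname{Re}\zeta<1-a$ and has modulus one on both edges of the strip. It tends to $e^{\pm2\pi ia}$ exponentially fast as $\operatorname{Im}\zeta\to\pm\infty$. So the product converges locally uniformly, and $F$ has the required moduli. By telescoping,
\begin{equation}
F(\zeta+iT)=F(\zeta)\,e^{ivT}\lim_{j\to\infty}\frac{B(\zeta+it_{j+1})}{B(\zeta-it_j)}=F(\zeta)\,e^{2\pi i(v/\omega+2a)}=F(\zeta).
\end{equation}
Taking the logarithmic derivative, we find that
\begin{equation}
\theta_v'(0)=\frac{F'(0)}{F(0)}=v-\sum_{j\geq0}\frac{2\pi\sin2\pi a}{\sinh^2\pi t_j+\sin^2\pi a}.
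\end{equation}
With $c:=e^{-2\pi^2/\omega}$, we have $\sinh^{-2}\pi t_j=4c^{2j+1}/(1-c^{2j+1})^2$. The sum is thus at most $8\pi c/(1-c)^3$, which is less than $26c$ for $\omega\leq1$.
\end{proof}

\begin{lemma}[Escape from the ground state]
\label{lem:escape}
Let $\mu$ be a finitely supported distribution on $\mathbb R$ with $\sum_v\mu(v)\theta_v'(0)>0$. On the levels $n\geq0$, define $\Phi_+(\rho):=\sum_v\mu(v)\,\Pi_+U_v\rho U_v^\dagger\Pi_+$. Then there is a level $n_*\geq0$ with $\inf_j\Tr\Phi_+^j(\proj{n_*})>0$.
\end{lemma}

\begin{proof}
Choose a short interval around $0$ on which $\theta_v'\geq b_v$, for constants with $2b:=\sum_v\mu(v)b_v>0$. Let $\chi$ be a smooth unit vector supported in this interval. Draw $v_1,v_2,\ldots$ independently from $\mu$. By the strong law of large numbers, for all sufficiently large integers $n_0$, the event
\begin{equation}
\sum_{l\leq j}b_{v_l}\geq bj-n_0\omega/2\quad\text{for all }j\geq0
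\end{equation}
has probability at least $1/2$. We work on this event.

Let $\psi_0:=e^{in_0\omega t}\chi$ and $\psi_j:=U_{v_j}\psi_{j-1}$. For $m\geq1$,
\begin{equation}
\langle-m|\psi_j\rangle=T^{-1/2}\int e^{i\vartheta(t)}\chi(t)\,dt,\qquad\vartheta(t):=(n_0+m)\omega t+\sum_{l\leq j}\theta_{v_l}(t).
\end{equation}
On the support of $\chi$, we have $\vartheta'\geq n_0\omega/2+m\omega+bj$, while $\vartheta''$ and $\vartheta'''$ are $O(j)$. Two integrations by parts bound the integral by $O((n_0+m+j)^{-2})$, with a constant independent of $n_0$, $m$, $j$, and the sample. Hence $\Vert(I-\Pi_+)\psi_j\Vert=O((n_0+j)^{-3/2})$. We fix $n_0$ so large that the sum of these norms over $j\geq0$ is at most $1/2$.

Let $\phi_0:=\Pi_+\psi_0$ and $\phi_j:=\Pi_+U_{v_j}\phi_{j-1}$. Since
\begin{equation}
\phi_j-\psi_j=\Pi_+U_{v_j}(\phi_{j-1}-\psi_{j-1})-(I-\Pi_+)\psi_j,
\end{equation}
we get $\Vert\phi_j\Vert\geq1/2$ for all $j$. Averaging over the sample gives $\Tr\Phi_+^j(\proj{\phi_0})\geq1/8$. The positive operators $(\Phi_+^\dagger)^j(\Pi_+)$ therefore decrease to a nonzero limit, and this limit has a positive diagonal entry.
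\end{proof}

\begin{lemma}[Construction of the catalyst]
\label{lem:construct}
Let $\Delta_0\geq0$. Suppose that for every real $w$ there is a finitely supported random variable $V(w)$ with
\begin{equation}
\label{eq:rule}
\Ex\,e^{V(w)}\leq e^w,\qquad\Ex\,\theta'_{V(w)}(0)\geq w-\Delta_0.
\end{equation}
Fix a conversion with gap greater than $\Delta_0$, and fix $\gamma>0$. Then there are $d$ and $\varepsilon>0$ such that, for every distribution $s$ with $e^{-\varepsilon}s_d\leq s\leq e^\varepsilon s_d$, some $r$ and $\Lambda$ satisfy (a) and (b) of Definition~\ref{def:cat} with residual correlation less than $\gamma$. If every $V(w)$ takes values in $\omega\mathbb Z$, then $r$ can be taken diagonal.
\end{lemma}

\begin{proof}
If $p'=q'$, it suffices to replace the input by $q'$. Otherwise, write $p'=(1-\nu)p''+\nu q'$, with $\nu>0$ so small that $p''$ is a distribution with full support and the conversion to $(p'',q')$ has gap greater than $\Delta_0+3\varepsilon$ for some $\varepsilon>0$. In this proof, $w_{xy}$ refers to the target $(p'',q')$. Let $V_{xy}:=V(w_{xy}-3\varepsilon)$, and let $\mu$ be the law of $V_{xy}$ when $(x,y)$ is drawn from $p\otimes p''$. By \eqref{eq:rule}, Lemma~\ref{lem:escape} applies to $\mu$. All limits below are as $d\to\infty$ and are uniform in $s$.

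\textbf{The channel.} Let $\Lambda_0$ be the trace non-increasing map that measures $x$ and then acts as
\begin{equation}
\Lambda_0(\proj x\otimes\rho):=\sum_yp''(y)\proj y\otimes\Ex\big[K_{V_{xy}}\rho K_{V_{xy}}^\dagger\big].
\end{equation}
Since $q(x)p''(y)e^{w_{xy}}=p(x)q'(y)$, \eqref{eq:gibbs-scale} and \eqref{eq:rule} give $\Lambda_0(q\otimes s_d)\leq e^{-3\varepsilon}q'\otimes s_d$. So $\Lambda_0(q\otimes s)\leq e^{-\varepsilon}q'\otimes s$. Let $\tau$ be the state proportional to $q'\otimes s-\Lambda_0(q\otimes s)$, and note that $\tau\geq(1-e^{-\varepsilon})q'\otimes s$. Then
\begin{equation}
\Lambda_1(X):=\Lambda_0(X)+\big(\Tr X-\Tr\Lambda_0(X)\big)\tau
\end{equation}
is a channel with $\Lambda_1(q\otimes s)=q'\otimes s$.

Let $r$ be a fixed state of the channel that sends $\rho$ to the catalyst marginal of $\Lambda_1(p\otimes\rho)$. If all the shifts are in $\omega\mathbb Z$, this channel preserves diagonal states, and we take $r$ diagonal. Let $\tau_C$ be the catalyst marginal of $\tau$, and let $\Phi_d(\rho):=\sum_v\mu(v)K_v\rho K_v^\dagger$. Then
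\begin{equation}
\label{eq:renewal}
r=\Phi_d(r)+f\tau_C,\qquad f:=1-\Tr\Phi_d(r).
\end{equation}

\textbf{The number $f$ tends to zero.} For $d>n_*$, we have $\tau_C\geq c\proj{n_*}$ with $c>0$ independent of $d$ and $s$. Iterating \eqref{eq:renewal} gives, for every $m$,
\begin{equation}
1\geq fc\sum_{j<m}\Tr\Phi_d^j(\proj{n_*}).
\end{equation}
Since $\Pi_d\to\Pi_+$ strongly, the $j$th term tends to $\Tr\Phi_+^j(\proj{n_*})$. By Lemma~\ref{lem:escape}, $\limsup f=O(1/m)$ for every $m$, and so $f\to0$.

\textbf{The correlations vanish.} Let $\mathcal U_v(\rho):=U_v\rho U_v^\dagger$ and $\Psi:=\sum_v\mu(v)\mathcal U_v$, and fix $v$ with $\mu(v)>0$. The weight of $\mathcal U_v(r)$ outside $\Pi_d$ is at most $f/\mu(v)$, so $\Vert K_vrK_v^\dagger-\mathcal U_v(r)\Vert_1\leq2\sqrt{f/\mu(v)}\to0$. Together with \eqref{eq:renewal}, this gives $\Vert\Psi(r)-r\Vert_1\to0$.

Write $\Psi=\mu(v)\mathcal U_v+(1-\mu(v))\mathcal S$, where the channel $\mathcal S$ commutes with $\mathcal U_v$ because all the unitaries commute. If $Z$ is binomial with parameters $m$ and $\mu(v)$, then
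\begin{equation}
\mathcal U_v\Psi^{m-1}-\Psi^m=\Ex\left[\left(\frac{Z}{m\mu(v)}-1\right)\mathcal U_v^Z\mathcal S^{m-Z}\right].
\end{equation}
Applied to $r$, this has trace norm at most $(m\mu(v))^{-1/2}$. So, for every $m$,
\begin{equation}
\Vert\mathcal U_v(r)-r\Vert_1\leq2m\Vert\Psi(r)-r\Vert_1+(m\mu(v))^{-1/2}.
\end{equation}
It follows that $\Vert K_vrK_v^\dagger-r\Vert_1\to0$, and hence that $\Vert\Lambda_1(p\otimes r)-p''\otimes r\Vert_1\to0$.

\textbf{The output is made exact.} The first marginal $\tilde p$ of $\Lambda_1(p\otimes r)$ is diagonal and tends to $p''\neq q'$. Let $l(y)$ be the multiple of $\tilde p(y)/q'(y)-1$ for which $\sum_y\tilde p(y)l(y)=1$. Then $\sum_yq'(y)l(y)=0$, and $l$ stays bounded. For large $d$, the matrix
\begin{equation}
C(y'|y):=(1-\nu)\mathbf 1_{y'=y}+\nu q'(y')+(1-\nu)\big(p''(y')-\tilde p(y')\big)l(y)
\end{equation}
is therefore stochastic, with $Cq'=q'$ and $C\tilde p=p'$. The channel $\Lambda:=(C\otimes\operatorname{id})\circ\Lambda_1$ satisfies (a) and (b), and $\Vert t'-p'\otimes r\Vert_1\to0$. The residual correlation is the difference between the conditional entropies of the output letter in $p'\otimes r$ and in $t'$. It tends to zero by (F5).
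\end{proof}

We use two rules that satisfy \eqref{eq:rule}. The \emph{rounding rule} lets $V(w)$ take the values $\omega\lfloor w/\omega\rfloor$ and $\omega\lfloor w/\omega\rfloor+\omega$, with probabilities such that $\Ex e^{V(w)}=e^w$. By (F4), it has $\Delta_0=\omega^2/8$. The \emph{coherent rule} is $V(w)=w$. By Lemma~\ref{lem:blaschke}, it has $\Delta_0=26\,e^{-2\pi^2/\omega}$ when $\omega\leq1$.

\section{Proof of Theorem 1}
\label{app:thm1}

\begin{proof}
Statement 2 clearly implies statement 3. We prove the other two implications and then \eqref{eq:general-classical}.

\medskip
\noindent\textbf{Proving that 1 implies 2.}
Choose $\omega$ so that $\omega^2/8$ is less than the gap, and let $d$ and $\varepsilon$ be given by Lemma~\ref{lem:construct} with the rounding rule. Since $N(1)=\infty$, there are arbitrarily large finite sets $A$ whose energies lie in a unit interval. Each entry of $s_A$ is then at most $e/|A|$. So a large enough $A$ can be partitioned into $d$ blocks whose weights form a distribution $s$ with $e^{-\varepsilon}s_d\leq s\leq e^\varepsilon s_d$. Lemma~\ref{lem:construct} provides a diagonal $r$ and a channel $\Lambda$ for this $s$.

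As with the embedding channel of \cite{Brandao,RW}, let $\Gamma$ split each block in proportion to $s_A$, and let $\Gamma^*$ send a level to its block. Then $\Gamma^*\Gamma=\operatorname{id}$ and $\Gamma s=s_A$. So the commuting catalyst $(\Gamma r,s_A)$ achieves the conversion through the channel $(\operatorname{id}\otimes\Gamma)\circ\Lambda\circ(\operatorname{id}\otimes\Gamma^*)$. By data processing, the residual correlation is less than $\gamma$.

\medskip
\noindent\textbf{Proving that 3 implies 1.}
Suppose that $\kappa<\infty$, and put $b:=1/(4\kappa+1)$ and $\varepsilon:=b/50$. We claim that there is a $\delta_0>0$, depending only on $\varepsilon$, such that every achieved conversion with gap $\delta\leq\delta_0$ has path weights with $\He\leq100\varepsilon^2$. Given the claim, \eqref{eq:cheb} yields $P(|\xi|>b)\leq0.36$. For test conversions, however, Lemma~\ref{lem:density} yields $P(|\xi|>b)\geq1/2-o(1)$. So $\Dq\geq\delta_0$, and statement 3 fails.

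To prove the claim, take a centered Gaussian $g$ with unit $L^2$ norm, so narrow that $g_1(u):=e^{-u/2}g(u)$ satisfies $\Vert g-g_1\Vert_{L^2}\leq\varepsilon$. Let $\hat g$ be its unitary Fourier transform. Choose $0<\ell_0\leq\varepsilon$ with $4\ell_0\Vert t\hat g(t)\Vert_{L^2}\leq\varepsilon$, and set $\ell_1:=\varepsilon^2\ell_0/2$ and $U:=2/(\varepsilon^2\ell_1)$. For a state $\rho$, define
\begin{equation}
\mathcal E(\rho):=\Vert L\rho^{1/2}-\rho^{1/2}R\Vert,\qquad
\mathcal E_1(\rho)^2:=\int\hat g(t)^2\,\mathcal E(\sigma_{-t}(\rho))^2\,dt.
\end{equation}
By \eqref{eq:isometry}, both $\mathcal E$ and $\mathcal E_1$ change by at most $2\Vert\rho^{1/2}-\rho'^{1/2}\Vert_2$ when $\rho$ is replaced by $\rho'$.

We first show that $\mathcal E_1^2$ is nearly convex. For an operator $X$, a Schwartz function $f$, and a real $\nu$, let
\begin{equation}
X^{f,\nu}:=(2\pi)^{-1/2}\int\hat f(t)e^{-i\nu t}\sigma_t(X)\,dt.
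\end{equation}
In the energy basis, its entries are $f(E_m-E_n-\nu)X_{mn}$. In particular, $R^{g_1,\nu}=e^{(\nu-w)/2}L^{g,\nu}$. By Plancherel's theorem, $\mathcal E_1(\rho)^2=\int\Vert L^{g,\nu}\rho^{1/2}-\rho^{1/2}R^{g,\nu}\Vert^2d\nu$. Define
\begin{equation}
\mathcal E_2(\rho)^2:=\int\big\Vert L^{g,\nu}\rho^{1/2}-e^{(\nu-w)/2}\rho^{1/2}L^{g,\nu}\big\Vert^2d\nu .
\end{equation}
Expanding the square and using (F2) shows that $\mathcal E_2^2$ is convex. By Plancherel's theorem and \eqref{eq:isometry},
\begin{equation}
\label{eq:nearconvex}
|\mathcal E_1(\rho)-\mathcal E_2(\rho)|\leq\left(\int\Vert\rho^{1/2}R^{g-g_1,\nu}\Vert^2d\nu\right)^{1/2}=\Vert g-g_1\Vert_{L^2}\leq\varepsilon.
\end{equation}

Next we average $r$ over time. Since $\mathcal E(\sigma_{-t}(r))=\Vert W(t)\Vert$, Lemma~\ref{lem:strip} gives
\begin{equation}
\mathcal E_1(\sigma_u(r))^2\leq\frac{4\delta}\pi\sup_t\,\hat g(t)^2\cosh^2\pi(t-u).
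\end{equation}
Choose $\delta_0$ so that this is at most $\varepsilon^2$ whenever $\delta\leq\delta_0$ and $|u|\leq U$. By convexity and \eqref{eq:nearconvex}, the state $\tilde r:=\frac1{2U}\int_{-U}^U\sigma_u(r)\,du$ satisfies $\mathcal E_1(\tilde r)\leq3\varepsilon$.

Now we approximate $\tilde r$ by a block-diagonal state. Let $Y:=\tilde r^{1/2}$. By (F3),
\begin{equation}
\sum_{m,n}2\big(1-\cos t(E_m-E_n)\big)|Y_{mn}|^2=\Vert\sigma_t(Y)-Y\Vert_2^2\leq|t|/U.
\end{equation}
Averaging over $t\in[0,2/\ell_1]$ shows that the entries with $|E_m-E_n|\geq\ell_1$ have total squared modulus at most $1/(U\ell_1)=\varepsilon^2/2$. A grid of mesh $\ell_0$ with a uniformly random offset separates any closer pair of energies with probability at most $\ell_1/\ell_0=\varepsilon^2/2$. So, for some offset, the pinching $Y_0\geq0$ of $Y$ to the cells of the grid satisfies $\Vert Y-Y_0\Vert_2\leq\varepsilon$. Define a state $\bar r$ by $\bar r^{1/2}:=Y_0/\Vert Y_0\Vert_2$. Then $\Vert Y-\bar r^{1/2}\Vert_2\leq2\varepsilon$, and so $\mathcal E_1(\bar r)\leq7\varepsilon$.

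Let $\tilde H$ be $H$ with its eigenvalues rounded down to the grid. It commutes with $H$ and $\bar r$, and $\Vert\tilde H-H\Vert_\infty\leq\ell_0$. Hence $\Vert\sigma_t(\bar r^{1/2})-\bar r^{1/2}\Vert_2\leq2\ell_0|t|$, and the choice of $\ell_0$ gives $\mathcal E(\bar r)\leq8\varepsilon$. With $S:=(\tilde H-H)/2$, we have $\tilde R-R=(e^S-I)Re^{-S}+R(e^{-S}-I)$. By \eqref{eq:isometry}, $\Vert\bar r^{1/2}(\tilde R-R)\Vert\leq e^\varepsilon-1\leq2\varepsilon$. Form the path weights in a common eigenbasis of $\tilde H$ and $\bar r$, using the eigenvalues of $\bar r$. Comparing entries gives
\begin{equation}
\He=\Vert L\bar r^{1/2}-\bar r^{1/2}\tilde R\Vert^2\leq100\varepsilon^2,
\end{equation}
which proves the claim.

\medskip
\noindent\textbf{Proving \eqref{eq:general-classical}.}
Suppose that commuting catalysts achieve test conversions with gaps at most $\delta_*$ along a sequence $M\to\infty$. Use the standard path weights in a common eigenbasis of $r$ and $H$. By \eqref{eq:stationary}, $n$ and $n'$ have the same law under $P$, and $\Ex_P\xi$ equals the gap. Also, $\Ex_Pe^{-\xi}\leq1$. With $\varphi(u):=u+e^{-u}-1\geq0$, we therefore have
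\begin{equation}
\delta_*\geq\Ex_P\varphi(\xi)=\int_0^\infty P(\xi\notin J_c)\,dc,\qquad J_c:=\{u:\varphi(u)\leq c\}.
\end{equation}
Each $J_c$ is a bounded interval. Lemma~\ref{lem:density} and Fatou's lemma give
\begin{equation}
\delta_*\geq\int_0^\infty\max\{0,1-\kappa|J_c|\}\,dc.
\end{equation}
This integral is infinite if $\kappa=0$. Otherwise, it is the mean of $\varphi$ over the sublevel interval $[a,a+1/\kappa]$ of length $1/\kappa$. The equation $\varphi(a)=\varphi(a+1/\kappa)$ reads $\kappa e^{-a}(1-e^{-1/\kappa})=1$, which says that $e^{-u}$ has mean one on this interval. So the mean of $\varphi$ is $a+\frac1{2\kappa}=\ln(2\kappa\sinh\frac1{2\kappa})$.
\end{proof}

\section{Proof of Theorem 2}
\label{app:thm2}

\begin{proof}
The two upper bounds and the statement about correlations follow from Lemma~\ref{lem:construct} with $s=s_d$, using the rounding rule and the coherent rule. The lower bound in \eqref{eq:osc-c} is \eqref{eq:general-classical} with $\kappa=1/\omega$. It remains to prove the lower bound in \eqref{eq:osc-q}.

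Suppose that test conversions with gaps at most $\hat\delta\,e^{-2\pi^2/\omega}$ are achieved along a sequence $M\to\infty$, where $0<\hat\delta\leq1$ is fixed. We must show that $\hat\delta\geq10^{-7}$. Use the standard path weights, and let $G(b):=P(|\xi|>b)$. Lemmas~\ref{lem:density} and \ref{lem:dephase}, together with \eqref{eq:cheb}, give
\begin{equation}
\label{eq:ends}
G(\omega/4)\geq\tfrac12-o(1),\qquad G(1)\leq9\omega\hat\delta,\qquad\tfrac12\Vert P-Q\Vert_1\leq\sqrt\He\leq\sqrt{\omega\hat\delta}.
\end{equation}
The bound on $\He$ alone would lose a factor of $\omega$. To avoid this, we connect the scales $\omega/4$ and $1$ by a recursion based on \eqref{eq:pointwise}.

Fix $0<b\leq1$, and set $a:=36b$ and $K:=6(b/\omega)^{3/2}\hat\delta^{-1/2}$. Call a regular level $n$ \emph{crowded} if more than $K$ regular levels $m$ satisfy $|z(m)-z(n)|\leq2a$. Call the other regular levels \emph{sparse}. Let $c$ be the total $\bar r$-weight of the crowded levels.

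\medskip
\noindent\textbf{Bounding the weight of crowded levels.}
Condition on $n$, and recall the variable $u$ from \eqref{eq:u}. If $y=1$, $|\xi|\leq a$, and $n'$ is crowded, then $u$ is within $a$ of the $z$-value of a crowded level. Among the crowded levels whose $z$-values are within $a$ of the range of $u$, choose a maximal family with $z$-values more than $4a$ apart. Their closed $2a$-neighborhoods are disjoint and lie in an interval of length $M+6a$. By statement 2 of Lemma~\ref{lem:density}, the family has at most $(1+o(1))M/(\omega K)$ members. By maximality, the event in question puts $u$ within $5a$ of the $z$-value of a member. By \eqref{eq:uniform}, its $P$-probability is at most $10a/(\omega K)+o(1)$. Under $Q$, the level $n'$ has law $\bar r$, and $y=1$ with probability $1-o(1)$. Using \eqref{eq:ends} to pass from $Q$ to $P$, we conclude that
\begin{equation}
\label{eq:crowded}
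c\leq G(a)+\sqrt{\omega\hat\delta}+\frac{10a}{\omega K}+o(1).
\end{equation}

\noindent\textbf{Bounding the transitions between sparse levels.}
For fixed $(x,y,n)$, the condition $|\xi|\leq a$ confines $z(n')$ to an interval of length $2a$, so at most $K$ sparse levels $n'$ satisfy it. In the same way, for fixed $(x,y,n')$, at most $K$ sparse levels $n$ satisfy it. By \eqref{eq:cheb} and \eqref{eq:pointwise},
\begin{equation}
\label{eq:sparse}
P(b<|\xi|\leq a,\ \text{$n$ and $n'$ are sparse})\leq\frac{9K}{b^2}\left(\sum\alpha+\sum\beta\right)\leq\frac{18K\omega^2\hat\delta}{b^2}.
\end{equation}

\noindent\textbf{The recursion.}
By statement 1 of Lemma~\ref{lem:density} and \eqref{eq:ends}, the $P$-probability that $n$ or $n'$ is not sparse is at most $2c+\sqrt{\omega\hat\delta}+o(1)$. Combining this with \eqref{eq:crowded} and \eqref{eq:sparse}, and using $b\leq1$, we obtain
\begin{align}
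G(b)&\leq3G(a)+3\sqrt{\omega\hat\delta}+\frac{20a}{\omega K}+\frac{18K\omega^2\hat\delta}{b^2}+o(1)\nonumber\\
&\leq3G(36b)+231\sqrt{\omega\hat\delta/b}+o(1).
\end{align}
Let $b_j:=36^j\omega/4$ and $g_j:=\sqrt{b_j/\omega}\,G(b_j)$. As long as $b_j\leq1$, the last inequality reads
\begin{equation}
g_j\leq\tfrac12g_{j+1}+231\sqrt{\hat\delta}+o(1).
\end{equation}
At the first index with $b_j>1$, we have $b_j\leq36$, and so $g_j\leq6\omega^{-1/2}G(1)\leq54\sqrt{\hat\delta}$. The number of steps does not depend on $M$. Therefore $g_0\leq462\sqrt{\hat\delta}+o(1)$, while \eqref{eq:ends} gives $g_0\geq\frac14-o(1)$. It follows that $\hat\delta\geq1848^{-2}>10^{-7}$.
\end{proof}

\section{Proof of Corollary 1}
\label{app:cor}

\begin{proof}
One oscillator with spacing $\omega$ has $\kappa=1/\omega$. For $k\geq2$ oscillators, the number of levels with energy at most $\ell$ grows like $\ell^k$, so $\kappa=\infty$. This proves the first statement.

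For $\omega\leq1$, we have $\ln\frac{\sinh(\omega/2)}{\omega/2}\geq\ln(1+\omega^2/24)\geq\omega^2/25$. The function $\omega^{-2}e^{-2\pi^2/\omega}$ increases on $(0,1]$, so $26\,e^{-2\pi^2/\omega}<7\times10^{-8}\,\omega^2$. Theorem~\ref{thm:2} then gives $\Dq<\Dc$, which proves the second statement.
\end{proof}

\end{document}
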